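\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Periodic orbits of the two-neuron Matsuoka oscillator: existence for non-ringing neurons and uniqueness under slow adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Matsuoka oscillator is a piecewise affine model of a central pattern generator. Its classical oscillation condition excludes stable fixed points but does not show that any solution is periodic. We study the two-neuron model with positive inputs and weights, under Matsuoka's restriction that an isolated neuron does not ring. We prove that a periodic orbit exists whenever the oscillation condition holds, and that every solution converges to a fixed point whenever it fails, borderline equalities excepted. For each adaptation intensity and all sufficiently slow adaptation, the periodic orbit is unique, is exponentially stable, and attracts every solution outside a two-dimensional stable manifold. One bound on the ratio of time constants serves for the entire oscillation region, including arbitrarily asymmetric inputs and weights. Near the homoclinic-like borderlines, the same conclusion holds without the slowness assumption, and we find the exact coefficient of the logarithmic divergence of the period.
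\end{abstract}

\maketitle

\begin{quotation}
A rhythm generator should produce the same rhythm from almost every initial state. Simulations of the two-neuron Matsuoka model have long suggested that it does. We (I) show that, for non-ringing neurons, the classical condition separates periodic from convergent activity, (II) prove that the rhythm is unique and almost globally attracting when adaptation is slow enough, and (III) correct the coefficient in a recently proposed scaling law for the period.
\end{quotation}

\section{INTRODUCTION}

Two adapting neurons that inhibit each other form the basic half-center model of a central pattern generator. Matsuoka's version of this circuit\cite{M85,M87,M11} is widely used in models of locomotion.\cite{Taga} Matsuoka proved that its solutions are bounded and determined when it has no stable fixed point. In four dimensions, these facts do not imply that a periodic orbit exists. Nor does a stable fixed point exclude a coexisting oscillation.

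Muramatsu and Kori\cite{MK} classified the regular and virtual fixed points of the model. By allowing unequal inputs, they observed four oscillation types, associated with Hopf-like, homoclinic-like, and grazing bifurcations. They pointed out that the limit cycle nature of the oscillations had not been proved, and they posed the stability of the asymmetric types as an open problem.

The closest earlier stability result is that of Gon\c{c}alves,\cite{Gon} who used impact maps to obtain regions of stability around a given cycle with symmetric inputs. Arsenio\cite{Ars} applied contraction analysis and invariant sets to the tuning of the oscillator. For a smooth symmetric relative of the model, Curtu \emph{et al.}\cite{Curtu} analyzed the Hopf bifurcations and the limit of infinitely slow adaptation. Uniqueness of limit cycles is known for continuous planar systems with two linear zones,\cite{Freire} but that theory does not apply in four dimensions.

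This study addresses the global problem. We state the results in Section~\ref{s2}, and then treat convergence (Section~\ref{s3}), existence and the period law (Section~\ref{s4}), and uniqueness (Section~\ref{s5}). The main difficulty in the last step is uniformity. However slow the adaptation, the oscillation region contains nearly harmonic, grazing, and nearly homoclinic cycles, so a reduction to relaxation oscillations does not suffice.

\section{BASIS OF THE STUDY}\label{s2}

\subsection{The Model and the Results}

For $\{i,j\}=\{1,2\}$, the model is
\begin{equation}
\tau_x\dot x_i=-x_i-by_i-a_{ij}z_j+s_i,\qquad
\tau_y\dot y_i=-y_i+z_i,\qquad z_i=\max(x_i,0).
\end{equation}
Throughout, all parameters are positive and satisfy the non-ringing restriction\cite{M85,MK}
\begin{equation}\label{ring}
\tau_y>\tau_x,\qquad (\tau_y-\tau_x)^2\ge4b\tau_x\tau_y .
\end{equation}
Put $a=\sqrt{a_{12}a_{21}}$ and $r=s_2/s_1$. The oscillation region $\Omega$ is defined by
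\begin{equation}
a>a_{\inf}:=1+\frac{\tau_x}{\tau_y},\qquad
r_{\inf}:=\frac{a_{21}}{1+b}<r<r_{\sup}:=\frac{1+b}{a_{12}} .
\end{equation}
In $\Omega$ there is exactly one fixed point $X^*$, and its stable manifold has dimension two. We call a periodic orbit a \emph{global limit cycle} if it is exponentially orbitally stable and attracts every solution outside that manifold. It is then the only periodic orbit.

\begin{theorem}\label{T1}
(i) At every point of $\Omega$ there is a nonconstant periodic solution.
(ii) Outside $\Omega$, if $a\ne a_{\inf}$ and $r\notin\{r_{\inf},r_{\sup}\}$, every solution converges to a fixed point.
\end{theorem}

\begin{theorem}\label{T2}
For every $b>0$ there is $\e_0(b)>0$ such that, if $\tau_x/\tau_y<\e_0(b)$, the model has a global limit cycle for every $(a_{12},a_{21},r)\in\Omega$.
\end{theorem}

\begin{theorem}\label{T3}
Fix $\tau_x,\tau_y,b,a_{12},a_{21}$ with $\max(a_{\inf},a_+^*)<a<1+b$, where $a_+^*=(\tau_y-\tau_x+2\sqrt{b\tau_x\tau_y})/\tau_y$. Let $\lambda_+$ be the largest eigenvalue at $X^*$. If $d=\min(r-r_{\inf},r_{\sup}-r)$ is positive and sufficiently small, there is a global limit cycle. Its period is
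\begin{equation}\label{law}
\left(\tau_y+\frac1{\lambda_+}\right)\ln\frac1d+O(1)\qquad(d\to0).
\end{equation}
\end{theorem}

\subsection{Normalized Equations}

Multiplying $x_2,y_2,s_2$ by $\sqrt{a_{12}/a_{21}}$ makes both weights equal to $a$. We take $\tau_x\tau_y/(\tau_y-\tau_x)$ as the time unit and set
\[
\e=\frac{\tau_x}{\tau_y-\tau_x},\quad \alpha=(1+\e)a,\quad\gamma=\alpha-1,\quad
\beta=b\e(1+\e),\quad u_i=\frac{y_i}{\e},\quad c_i=(1+\e)s_i .
\]
The state $X=(x_1,u_1,x_2,u_2)$ then obeys
\begin{equation}\label{sys}
\dot x_i=-(1+\e)x_i-\beta u_i-\alpha z_j+c_i,\qquad \dot u_i=z_i-\e u_i .
\end{equation}
Condition \eqref{ring} reads $\beta\le1/4$, so $\beta=\mu(1-\mu)$ with $0<\mu\le1/2$. Define $n_i=z_i-x_i\ge0$ and
\[
\ell=\e(1+\e)+\beta,\quad \Delta_\pm=\ell\pm\alpha\e,\quad
\bar u_i=c_i/\ell,\quad \bar x_i=\e\bar u_i,\quad m_i=c_i-\alpha\bar x_j .
\]
The numbers $m_2$ and $m_1$ are positive multiples of $r-r_{\inf}$ and $r_{\sup}-r$. Thus $\Omega$ is given by $\gamma>2\e$ and $m_1,m_2>0$. The affine system in which only neuron 1 fires is asymptotically stable. Its fixed point, regular or virtual, is $X_B^*=(\bar x_1,\bar u_1,m_2/(1+\e),0)$.

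In $\Omega$ we have $\Delta_->0$, since $m_1+m_2=(c_1+c_2)\Delta_-/\ell$. The fixed point $X^*$ satisfies
\begin{equation}\label{fix}
x_i^*=\e u_i^*=\frac{\e\ell m_i}{\Delta_+\Delta_-},\qquad \bar u_i-u_i^*=\frac{\alpha x_j^*}{\ell}.
\end{equation}
Write $x_\pm=(x_1-x_1^*)\pm(x_2-x_2^*)$, and define $u_\pm$ likewise. While $x_1,x_2\ge0$, the two pairs decouple. The antisymmetric pair $(x_-,u_-)$ has trace $\gamma-2\e>0$ and determinant $\Delta_-=\beta-\gamma\e+\e^2>0$, so it is repelling. The symmetric pair has eigenvalues $-\e-\nu_1$ and $-\e-\nu_2$, where $0<\nu_1<\alpha<\nu_2$ are the roots of $\nu^2-(1+\alpha)\nu+\beta$.

We write $f=\dot X=(\xi_1,\eta_1,\xi_2,\eta_2)$ for the velocity. A \emph{variation} $w=(g_1,h_1,g_2,h_2)$ is a solution of the linearized equations. Subscripts $\pm$ denote sums and differences, as in $\xi_\pm=\xi_1\pm\xi_2$. The \emph{compensated} velocity and variation are obtained by multiplying by $e^{\e(t-t_0)}$ for a convenient $t_0$. Both satisfy
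\begin{equation}\label{var}
\dot\xi_i=-\xi_i-\beta\eta_i-\alpha D_j\xi_j,\qquad\dot\eta_i=D_i\xi_i,\qquad D_i=\mathbf 1_{\{x_i>0\}} .
\end{equation}
While both neurons fire, the compensated velocity obeys
\begin{equation}\label{V}
\dot\xi_-=\gamma\xi_--\beta\eta_-,\quad\dot\eta_-=\xi_-,\quad
\dot V=\gamma V,\qquad V:=\xi_-^2-\gamma\xi_-\eta_-+\beta\eta_-^2 .
\end{equation}

\section{CONVERGENCE TO FIXED POINTS}\label{s3}

\subsection{Inequalities on the Attractor}

The negative part of $u_i$ decays exponentially. Equation~\eqref{sys} then gives, in turn, eventual upper bounds for $x_i$ and $u_i$ and an eventual lower bound for $x_i$. Hence there is a compact global attractor $\cA$, consisting of the solutions bounded on $\mathbb R$. On $\cA$ we have $u_i\ge0$.

\begin{lemma}\label{L1}
The following hold on $\cA$.

(a) $u_i\le\bar u_i$ and $\max(x_1,x_2)>0$.

(b) If $x_2\le0$, then $\xi_1+\mu\eta_1\ge0$ and $\xi_1+(1-\mu)\eta_1\ge0$.

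(c) In $\Omega$, $x_+\le0\le u_+$. While $x_1,x_2\ge0$, we have $\eta_+\le0\le\xi_+$, and $\xi_+$ is nonincreasing.
\end{lemma}

\begin{proof}
Let $d_i=\bar u_i-u_i$ and $p_i=\bar x_i-z_i+\mu d_i$. Then $\dot d_i=-(\e+\mu)d_i+p_i$, and almost everywhere
\[
\dot p_i=-(1+\e-\mu)p_i+\alpha z_j\quad(x_i>0),\qquad \dot p_i=\mu\e u_i\quad(x_i\le0).
\]
Suppose that $p_i(t_0)<0$. Then $p_i\le p_i(t_0)$ at all earlier times. Since $p_i$ is bounded, neuron $i$ fires for only a finite total time before $t_0$. Thus $u_i\to0$ as $t\to-\infty$, and $p_i>0$ at sufficiently early silent times, a contradiction. So $p_i\ge0$, and therefore $d_i\ge0$.

If $x_1,x_2\le0$, then $\dot x_i\ge c_i-\beta\bar u_i>0$ for both $i$, and the solution is unbounded backward in time. This proves (a). The two expressions in (b) equal $(1+\e-\mu)p_1$ and $(\e+\mu)(p_1+(1-2\mu)d_1)$.

For (c), use the identity, valid for $\{k,l\}=\{1,2\}$,
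\[
\frac{d}{dt}(x_++\nu_ku_+)=-(\e+\nu_l)(x_++\nu_ku_+)+(\nu_k-\alpha)(n_1+n_2).
\]
Boundedness gives $x_++\nu_1u_+\le0\le x_++\nu_2u_+$. While $n_1=n_2=0$, the quantities $\xi_++\nu_1\eta_+$ and $-(\xi_++\nu_2\eta_+)$ are therefore nonnegative decaying exponentials. Both $\xi_+$ and $-\eta_+$ are positive combinations of them.
\end{proof}

\subsection{Proof of Theorem \ref{T1}(ii)}

Suppose first that $a<a_{\inf}$, that is, $\alpha<1+2\e$. Let $W$ be the matrix exchanging the two neurons. Substituting $x=\dot u+\e u-n$ into \eqref{sys} gives
\[
\ddot u+(1+2\e+\alpha W)\dot u+(\ell+\alpha\e W)u-c=\dot n+(1+\e)n .
\]
The multiplier method of Zames and Falb\cite{ZF} suggests the function
\[
L=\tfrac12|\dot u|^2+\tfrac12u\cdot(\ell+\alpha\e W)u-c\cdot u+\e\,u\cdot n .
\]
Since $\dot u_i=-\e u_i$ wherever $n_i>0$, almost everywhere
\begin{equation}\label{lyap}
\dot L=-\dot u\cdot(1+2\e+\alpha W)\dot u-\e(1+2\e)\,u\cdot n .
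\end{equation}
The matrix $1+2\e+\alpha W$ is positive definite, and $u\cdot n\ge-Ce^{-\e t}$. Hence $\dot u$ is square integrable. It is also Lipschitz, so $\dot u\to0$. Along orbits in the $\omega$-limit set, $u$ and $z$ are constant, and so is the bounded function $x$. The fixed points are finite in number under our hypotheses, so the solution converges.

In the remaining case we may assume $m_2<0$ and $m_1\ne0$. Then $X_B^*$ is regular and asymptotically stable. Write $\dot x_2=-(1+\e)x_2+I$. On $\cA$, whenever $x_2\le0$,
\[
\dot I+(1+\e)I=(1+\e)m_2-\beta u_2-\alpha\beta(\bar u_1-u_1)<0 .
\]
An orbit in $\cA$ that meets $\{x_2\le0,\ I\le0\}$ therefore stays there and converges to $X_B^*$. An orbit in $\cA$ that meets $\{x_2\le0\}$ must meet this set, since otherwise $x_2\to-\infty$ backward in time.

Consider a solution that does not converge to $X_B^*$. Its $\omega$-limit set omits $X_B^*$ and hence lies in $\{x_2>0\}$. Subsequential time averages of \eqref{sys} along an orbit in that set satisfy
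\[
\Delta_+\Delta_-\langle u_2\rangle=\ell m_2-\alpha\e(1+\e)\langle n_1\rangle,\qquad
\Delta_+\Delta_-\langle u_1\rangle=\ell m_1+\ell(1+\e)\langle n_1\rangle .
\]
The first identity forces $\Delta_-<0$, and the second then forces $m_1<0$. We repeat the argument with the neurons exchanged. Either the solution converges to the mirror image of $X_B^*$, or its $\omega$-limit set lies in $\{x_1,x_2>0\}$. There the system is affine and hyperbolic, so the limit set is one point. \qed

\section{EXISTENCE OF OSCILLATORY SOLUTIONS}\label{s4}

From now on the parameters lie in $\Omega$.

\subsection{Silent Episodes}

Near $\cA$ we have $\max(x_1,x_2)>0$. At a zero of $x_2$, the two adjacent affine fields differ by a constant vector times $x_2$. The first nonvanishing time derivative of $x_2$ is thus the same for both. Such a derivative exists, because the silent system drives $x_2$ to $m_2/(1+\e)>0$. So the zeros of each $x_i$ are isolated. By dominated convergence, the flow is $C^1$ near $\cA$, with derivative given by the linearized equations.

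An \emph{episode} of neuron $i$ on an orbit in $\cA$ is a maximal interval on which $x_i<0$. Its endpoints are its \emph{entry} and \emph{exit}. Since $X_B^*$ and its mirror image are virtual, no neuron is silent on a half-line. Episodes are therefore bounded, and $u_i>0$. The closed interval between consecutive episodes is a \emph{passage}.

When discussing an episode, we label the silent neuron 2. In compensated variables, $\kappa:=-\eta_2>0$ is then constant, and
\begin{equation}\label{B}
\dot\xi_1=-\xi_1-\beta\eta_1,\qquad\dot\eta_1=\xi_1,\qquad\dot\xi_2=-\xi_2+\beta\kappa-\alpha\xi_1 .
\end{equation}

\begin{lemma}\label{L2}
In an episode $(0,T)$, the compensated velocity satisfies $\int_0^T\xi_2\,dt>0$. After any local minimum of $x_2$, up to and including the exit,
\begin{equation}\label{aftermin}
\xi_2>0,\qquad\alpha\xi_1<\beta\kappa,\qquad\alpha\eta_1\ge-\mu\kappa,\qquad \eta_-\ge\kappa/2 .
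\end{equation}
At the exit, moreover,
\begin{equation}\label{exit}
\eta_1\le\kappa,\quad\xi_1\ge-\mu\kappa,\quad\xi_2\le(\beta+2\alpha\mu)\kappa,\quad
\beta\eta_--\gamma\xi_-\ge\frac{\beta\kappa}{2\alpha},\quad V\ge\frac{\beta\kappa^2}{4\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives $\int_0^Te^{\e t}\dot x_2\,dt=-\e\int_0^Te^{\e t}x_2\,dt>0$.

At a minimum, $\xi_2=0$ and $\alpha\xi_1\le\beta\kappa$, so Lemma~\ref{L1}(b) gives $\alpha\eta_1\ge-\mu\kappa$. The same lemma gives $\dot\xi_1\le-(1-\mu)\xi_1$ and $\dot\eta_1\ge-(1-\mu)\eta_1$. Together with \eqref{B}, these imply \eqref{aftermin}.

At the exit, $\eta_+\le0$ means $\eta_1\le\kappa$, and then $\xi_1\ge-\mu\kappa$. From $\dot\eta_1\ge-\mu\eta_1$ we get $-\xi_1(t)\le\mu\eta_1(t)\le\mu\kappa e^{\mu(T-t)}$. Integrating the equation for $\xi_2$ from the minimum gives its bound. Finally,
\[
\beta\eta_--\gamma\xi_-\ge\beta\kappa(\alpha-\mu-\gamma)/\alpha=\beta\kappa(1-\mu)/\alpha,
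\]
and $V\ge\eta_-(\beta\eta_--\gamma\xi_-)$.
\end{proof}

In particular, $V>0$ throughout every passage.

\begin{lemma}\label{L3}
(a) Every episode is followed by another. With the labels of the later episode, $\eta_-<0$ at some time of the passage. If both episodes belong to the same neuron, this time can be chosen so that also $\xi_-=0$.

(b) Suppose $\gamma^2>4\beta$, and let $\lambda_w<\lambda_s$ be the roots of $\lambda^2-\gamma\lambda+\beta$. Then the neurons fall silent alternately. At each exit, $\chi(f):=\xi_--\lambda_w\eta_-\le-\beta\kappa/(2\alpha\gamma)$. At the next entry, with the new labels, $\xi_->\lambda_s\eta_-$.
\end{lemma}

\begin{proof}
After an exit, the nonzero vector $f_-=(\xi_-,\eta_-)$ follows a repelling linear system as long as $x_1,x_2\ge0$. Since $f$ is bounded, another episode begins. If the earlier episode belongs to neuron 1, its exit is the required time.

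Suppose it belongs to neuron 2, and assume that $\xi_-\ge0$ throughout the passage. In compensated variables, $\alpha\eta_1-\eta_2=((1+\alpha)\eta_-+\gamma\eta_+)/2$ is then nondecreasing. It starts positive by \eqref{aftermin}. The quantity $Y=-\beta\eta_2-\alpha\xi_1$ satisfies
\[
\dot\xi_2=-\xi_2+Y,\qquad\dot Y=-Y+(\alpha^2-\beta)\xi_2+\beta(\alpha\eta_1-\eta_2).
\]
Both $\xi_2$ and $Y$ start positive and hence remain so. Then $x_2$ cannot return to zero, a contradiction. So $\xi_-<0$ somewhere, whereas $\xi_-=\xi_+-2\xi_2\ge0$ at the entry. At the first subsequent zero of $\xi_-$, Eq.~\eqref{V} and $V>0$ give $\eta_-<0$.

For (b), the bound on $\chi$ follows from \eqref{exit} and $\lambda_w>\beta/\gamma$. Thus $\xi_--\lambda_w\eta_-$ and $\xi_--\lambda_s\eta_-$ are negative at the exit. They are pure exponentials in the passage and keep their signs. This excludes a time with $\xi_-=0>\eta_-$, and gives the last inequality after relabeling.
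\end{proof}

\begin{lemma}\label{L4}
At any point of $\cA\setminus\{X^*\}$ with $\eta_-=0$, we have $\xi_-\ne0$. Near that point, $\dot\eta_-$ is bounded away from zero and has the sign of $\xi_-$.
\end{lemma}

\begin{proof}
The true velocity satisfies $\dot\eta_-=D_1\xi_1-D_2\xi_2-\e\eta_-$. Let $x_1,x_2>0$. If there was an earlier episode, then $V>0$. Otherwise the orbit has lain in the unstable plane of $X^*$ for all earlier times. In both cases $f_-\ne0$, as required.

If $x_2\le0$, then $\eta_1=\eta_2<0$, so $\xi_1>0$ by Lemma~\ref{L1}(b). Also $\xi_2\le0$, since otherwise \eqref{aftermin} would apply. The conclusion holds for either value of $D_2$. The case $x_1\le0$ is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{T1}(i)}

We use the following case of a theorem of McCord, Mischaikow, and Mrozek.\cite{MMM} Let $N$ be an isolating neighborhood for a flow on $\mathbb R^n$ with a compact global attractor. Suppose that a local section has closed intersection with $N$ and is met at a positive time by every orbit starting in $N$. Suppose also that the rational cohomological Conley index of $N$ is nonzero, with $\dim CH^{2k}=\dim CH^{2k+1}$ for all $k$. Then $N$ contains a periodic orbit.

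By Lemma~\ref{L3}, no other orbit of $\cA$ remains near $X^*$ in forward time. So $X^*$ is a repeller within $\cA$. Its dual attractor $\cA_0$ is an attractor in $\mathbb R^4$ and contains no fixed point.\cite{Conley} The index of $\cA$ is $\mathbb Q$ in degree 0, and that of $X^*$ is $\mathbb Q$ in degree 2. The exact sequence
\[
\cdots\to CH^k(X^*)\to CH^k(\cA)\to CH^k(\cA_0)\to CH^{k+1}(X^*)\to\cdots
\]
shows that the index of $\cA_0$ is $\mathbb Q$ in degrees 0 and 1 and vanishes otherwise.

By Lemma~\ref{L4}, $\{\eta_-=0\}$ is a local section near $\cA_0$. By \eqref{aftermin} and Lemma~\ref{L3}(a), every forward orbit in $\cA_0$ crosses it. By compactness, so does every orbit starting in a small isolating neighborhood of $\cA_0$. The theorem applies. \qed

\subsection{A Criterion for Uniqueness}

The first part of the next proof is the classical transverse contraction argument of Borg\cite{Borg} and Hartman and Olech.\cite{HO}

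\begin{lemma}\label{L5}
Suppose that, along each nonconstant orbit in a minimal set, there are times $t_k\to\infty$ such that $|f\wedge w|(t_k)\to0$ for every variation $w$. Then there is a global limit cycle. On it, each neuron has at most one episode per period.
\end{lemma}

\begin{proof}
If a solution does not converge to $X^*$, its $\omega$-limit set contains a minimal subset of $\cA_0$. On this subset $|f|$ is bounded below. By the hypothesis and compactness, there is a time $T_*$ for which the linearized flow on $\mathbb R^4/\mathbb Rf$ has norm at most $1/4$ everywhere on the subset. The corresponding hitting maps between normal discs of a small fixed radius contract by $1/2$.

Take a point of the subset that is recurrent for the time-$T_*$ map. A long composition of hitting maps, followed by a short projection along the flow, contracts its disc into itself. The point, and hence the original solution, lies in the open basin of an exponentially stable periodic orbit.

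The complement of the stable manifold is thus a disjoint union of open basins. The stable manifold is a countable union of Lipschitz images of two-dimensional discs. It has zero three-dimensional measure and cannot disconnect $\mathbb R^4$. So there is only one periodic orbit $\Gamma$.

By Lemma~\ref{L4}, $f_-$ does not vanish on $\cA\setminus\{X^*\}$. Its winding number along $\Gamma$ equals the number of upward zeros of $\eta_-$ per period. A small circle around $X^*$ in the unstable plane has winding number $\pm1$. The flow carries this circle into a tubular neighborhood of $\Gamma$, where it is homotopic to a multiple of $\Gamma$. Hence $\eta_-$ has one upward and one downward zero per period. By Lemma~\ref{L3}(a) and \eqref{aftermin}, each episode of neuron 2 accounts for a distinct upward zero, and each episode of neuron 1 for a distinct downward zero.
\end{proof}

\subsection{Proof of the Logarithmic Period Law}

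We prove Theorem~\ref{T3}. The assumption $a>a_+^*$ means $\gamma^2>4\beta$, so Lemma~\ref{L3}(b) applies. Eliminating the state from \eqref{sys} at an exit gives, for the true velocity,
\begin{equation}\label{M}
M_2:=\frac{\e m_2}{\beta}=\kappa+\frac{\alpha\e}{\ell}\eta_1+\frac\e\beta\xi_2-\frac{\alpha\e^2}{\beta\ell}\xi_1,\qquad\kappa=\e u_2 .
\end{equation}
We define $M_1=\e m_1/\beta$ likewise. By Lemma~\ref{L2}, the right side of \eqref{M} is $O(\kappa)$ and is at least $\kappa(1-(\e\mu+\e^2)/\ell)>0$. Thus $\kappa\asymp m_2$.

By symmetry and homogeneity, we may let $m=m_2\to0$ with $c_1$ fixed. Then $m_1\asymp1$, and the attractors are uniformly bounded. Also $\max(x_1,x_2)\gtrsim1$ on them, because a limit of bounded solutions satisfies Lemma~\ref{L1}(a) for the limiting inputs. We follow one round, starting at an exit of neuron 1.

At that exit $|\chi(f)|\gtrsim1$, and $\chi(f)$ grows at rate $\lambda_s-\e>0$. So the first passage lasts $O(1)$. At its start $x_2\gtrsim1$, and $\dot x_2$ is bounded, so $u_2\gtrsim1$ there and at the following entry.

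In the episode of neuron 2, $u_2$ decays from order 1 to order $m$. This takes the time $T=\e^{-1}\ln(1/m)+O(1)$.

The next episode of neuron 1 ends with $u_1\asymp1$. It therefore lasts $O(1)$, and $|f|\asymp1$ at its entry. The passage before it starts with $|f|\lesssim m\lesssim|\chi(f)|$, so that $|f|\asymp me^{(\lambda_s-\e)t}$ along it. It lasts $(\lambda_s-\e)^{-1}\ln(1/m)+O(1)$.

The long episode multiplies $|f\wedge w|$ by $O((1+T)e^{-(2\e+\mu)T})$, and the long passage multiplies it by $O(m^{-2})$. The factor for the round is $O(m^{\mu/\e}\ln(1/m))$, which tends to zero. Lemma~\ref{L5} applies and shows that a period consists of one round. In the original time unit, the rates $\e$ and $\lambda_s-\e$ are $1/\tau_y$ and $\lambda_+$. This gives \eqref{law}. \qed

\section{UNIQUENESS AND STABILITY UNDER SLOW ADAPTATION}\label{s5}

Fix $b$ and let $\e\to0$. Then $\e\asymp\beta\asymp\mu\asymp\nu_1$, and $\alpha$ is bounded because $\Delta_->0$. In this section, the constants $c,C>0$ and all estimates $O(\cdot)$, $o(\cdot)$, $\lesssim$ are uniform over $\Omega$ and over orbits. We verify the hypothesis of Lemma~\ref{L5} along a nonconstant orbit in a minimal set. Every episode on such an orbit has a predecessor.

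\subsection{Estimates for One Step}

A \emph{step} runs from one exit to the next. It consists of a passage of length $t$ and an episode $(0,T)$. Put
\[
\tau=\mu T,\qquad\varphi=e^{-\tau}.
\]
We compensate relative to the entry. Velocities without an argument are evaluated there unless stated otherwise. Let $\kappa_o$ and $\kappa_n=e^{-\e T}\kappa$ be the true values of $\e u$ for the silent neuron at the old and new exits. Equation~\eqref{M} holds throughout $\Omega$, and $\alpha\e<\ell$. With Lemma~\ref{L2} it gives, for the true velocity at the new exit,
\begin{equation}\label{E1}
(1-o(1))\kappa_n\le M_2\le(1+o(1))\eta_-,\qquad\eta_-\le2\kappa_n .
\end{equation}

Let $v=-\xi_2\ge0$, let $\mathfrak e=\kappa(\sqrt\beta\,\tau+\beta)$, and let
\[
A=\frac{\xi_1+(1-\mu)\eta_1}{1-2\mu}\ge0 .
\]
This is the amplitude of the slow mode of neuron 1.

\begin{lemma}\label{L6}
At the entry,
\begin{gather}
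v\le\xi_1\lesssim\kappa(\tau+\beta),\qquad\sqrt\beta\,\kappa_o\lesssim\kappa(\tau+\sqrt\beta),\label{E2}\\
\xi_-=2v+O(\mathfrak e),\qquad A=\eta_1+v+O(\mathfrak e),\qquad
(1+\alpha)v\le\kappa\tau+\alpha A(1-\varphi)+O(\mathfrak e).\label{E3}
\end{gather}
\end{lemma}

\begin{proof}
Integrating \eqref{B} and using Lemma~\ref{L2} gives
\begin{equation}\label{int}
v+\alpha(\eta_1(T)-\eta_1)\le\beta\kappa T\le\kappa\tau .
\end{equation}
Lemma~\ref{L1} gives $\eta_1(T)\ge\varphi\eta_1$ and $-2\xi_1\le\eta_1\le\kappa$. Hence $v\le(1+\alpha)\kappa\tau$.

In the passage, the true $\xi_+$ does not increase and the true $V$ increases. By Lemma~\ref{L2},
\[
0\le\xi_1-v=\xi_+\lesssim\beta\kappa_o,\qquad\beta\kappa_o^2\lesssim V\lesssim\xi_1^2+\beta\kappa^2 .
\]
These yield \eqref{E2} and $\xi_+=O(\mathfrak e)$. Finally, $\eta_1(T)=A\varphi-Be^{-(1-\mu)T}$, where
\[
B=A-\eta_1=\frac{\xi_1+\mu\eta_1}{1-2\mu}=v+O(\mathfrak e)=O(\beta\kappa(1+T)).
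\]
Substitution into \eqref{int} completes the proof.
\end{proof}

During an episode, Eq.~\eqref{var} has the slow solutions $e_0$ and $e^{-\mu t}e_s$, where
\[
e_0=(0,0,\beta,-1),\qquad e_s=\Big(-\mu,\,1,\,\frac{\alpha\mu}{1-\mu},\,0\Big).
\]
The rest of a solution $w$ is $O((1+t)e^{-(1-\mu)t}|w|_*)$, where $|w|_*=|g_1|+|g_2|+\beta|h_1|+\beta|h_2|$ at the entry. Adding $(h_2/\kappa)f$ to $w$ makes its last component vanish throughout the episode. We call the result the \emph{reduced} variation. By \eqref{E2}, the compensated exit values of $f$ and of the reduced variation are
\begin{equation}\label{slow}
\begin{aligned}
f(T)&=\kappa e_0+A\varphi e_s+O(\beta\kappa e^{-T/2}),\\
w(T)&=\varphi\Big(\frac{g_1+(1-\mu)h_1}{1-2\mu}+\frac A\kappa h_2\Big)e_s+O(e^{-T/2}|w|_*).
\end{aligned}
\end{equation}
On the right, $g_1,h_1,h_2$ and $|w|_*$ are the entry values before reduction.

\subsection{Strong Inhibition: $\gamma\ge\beta^{1/4}$}

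Here Lemma~\ref{L3}(b) applies, and $\lambda_w=(\beta/\gamma)(1+O(\sqrt\beta))$. Combining $\xi_->\lambda_s\eta_-$ with \eqref{E3} gives
\[
\gamma\kappa\le\kappa\tau+A(1-\alpha\varphi)+O(\sqrt\beta\,\kappa(1+\tau)).
\]
If $\alpha\varphi\ge1$, then $\tau=O(1)$, and this inequality gives $\alpha\le e^\tau+O(\sqrt\beta)$. Hence, in every step,
\begin{equation}\label{aphi}
\alpha\varphi\le1+O(\sqrt\beta),\qquad\tau\gtrsim\beta^{1/4}.
\end{equation}
In particular, $e^{-T/2}$ is smaller than every power of $\beta$.

At an exit, write the true reduced variation as $h_1e_s+\rho$. Using the exit values, define
\[
H=\frac{\kappa h_1}{\kappa+\alpha\eta_1},\qquad N=|H|+\beta^{-2}|\rho| .
\]
Up to relative errors $O(\sqrt\beta)$, we have $\chi(e_0)=-\alpha\beta/\gamma$ and $\chi(e_s)=-\alpha^2\beta/\gamma$. At the old exit, replace $w$ by $w-(\chi(w)/\chi(f))f$. This vector has $g_1,g_2=O(\beta N)$ and $(h_1,h_2)=(H,\alpha H)+O(\sqrt\beta N)$.

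Apart from the common factor $e^{-\e t}$, the passage multiplies its antisymmetric part by $e^{\lambda_wt}$ and changes its symmetric part by $O(\beta(1+t)N)$. After relabeling, the entry values are therefore
\[
e^{\e t}(g_1,h_1,g_2,h_2)=(0,\alpha H,0,H)+O(\mathfrak dN),\qquad\mathfrak d=\sqrt\beta+e^{\lambda_wt}-1 .
\]
Let a prime denote the true value at the new exit. By \eqref{slow},
\[
e^{\e(t+T)}N'\le\frac{\varphi(\alpha\kappa+A)}{\kappa+\alpha A\varphi}(1+C\mathfrak d)N+C\mathfrak dN .
\]
The fraction is at most $1+O(\sqrt\beta)$ by \eqref{aphi}. So $\ln(N'/N)\le-\e T+C\sqrt\beta+C\lambda_wt$.

The passage multiplies the true $V$ by $e^{(\gamma-2\e)t}$. By \eqref{exit} and \eqref{E2},
\[
(\gamma-2\e)t\le C\ln(1/\beta)+C\tau+2\ln(\kappa_n/\kappa_o).
\]
Also $\lambda_w/(\gamma-2\e)=O(\sqrt\beta)$ and $\e T\asymp\tau\gtrsim\beta^{1/4}$. For small $\beta$ we obtain
\[
\ln(N'/N)\le-c\beta^{1/4}+C'\ln(\kappa_n/\kappa_o),
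\]
with the same $C'$ in every step. The last terms telescope and have bounded sums by \eqref{E1}. Thus $N\to0$ along the exits.

\subsection{Weak Inhibition: $\gamma\le\beta^{1/4}$}

Episodes may now be arbitrarily short, and the ratio $M_1/M_2$ may be arbitrarily large or small. We construct a norm that decreases in every step.

\subsubsection{The available contraction}

Let $M=\min(M_1,M_2)$. To an exit of neuron $i$ assign
\[
K=M_i/M\ge1,\qquad R=1+\beta^{3/4}K,
\]
with subscripts $o$ and $n$ for the old and new exits. Define
\[
\varrho=\min(1,R_o/R_n),\qquad\Theta=\min\{1,\beta(t+T)\}+1-\varrho,\qquad Z=\alpha\kappa-A .
\]

\begin{lemma}\label{L7}
For each fixed $k\ge0$,
\begin{gather}
\Theta\gtrsim\sqrt\beta,\qquad(\tau+\sqrt\beta)(1+\tau)^k\varphi\lesssim\Theta,\qquad\beta^{7/8}K_n/R_n=o(\Theta),\label{W1}\\
0\le R_o/R_n-\varrho\lesssim\beta^{1/4}(\tau+\sqrt\beta)e^{\e T},\label{W2}\\
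|\xi_-Z|\le(1+o(1))M_1\xi_-+C\beta\kappa^2(1+\tau)^2 .\label{W3}
\end{gather}
\end{lemma}

\begin{proof}
Suppose $T\le\beta^{-1/2}$. At the entry, $\eta_-\ge\kappa/2$ and $\xi_-^2+\beta\eta_-^2\lesssim\beta\kappa^2$. In compensated variables the latter sum is nondecreasing during the passage, so $|\dot\eta_-|\lesssim\sqrt\beta\,\kappa$ there. Lemma~\ref{L3}(a) forces $t\gtrsim\beta^{-1/2}$. Thus $t+T\gtrsim\beta^{-1/2}$ in all cases, which gives the first two claims.

Here $\Delta_-=\beta(1+o(1))$, and $x_1^*\lesssim M_1$ by \eqref{fix}. Suppose both exits belong to neuron 2. At the time supplied by Lemma~\ref{L3}(a), we have $\beta\eta_-^2=V\gtrsim\beta M_2^2$ and $x_-=\beta\eta_-/\Delta_-<0$. Since $0\le x_1\le x_1^*+x_-/2$, it follows that $M_2\lesssim M_1$.

Consequently, if $K_n$ exceeds a suitable constant, then $K_o=1$ and $1-\varrho=\beta^{3/4}(K_n-1)/R_n$. This proves the third claim for large $K_n$. For bounded $K_n$ it follows from the first.

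Inequality \eqref{W2} needs proof only when $K_o>K_n=1$. Then $R_o/R_n\le1+\beta^{3/4}K_o$ and $K_o\lesssim\kappa_o/\kappa_n$, so \eqref{E2} applies.

For \eqref{W3}, put $q=-\Delta_-u_-$ and $Z_0=(\Delta_+u_++\Delta_-u_-)/2$. At the entry, Eq.~\eqref{sys} gives
\[
q=\xi_--(\gamma-\e)\eta_-,\qquad Z_0=\alpha\kappa-(1+\e)\eta_1-\xi_1=Z+O(\beta\kappa(1+\tau)).
\]
Lemma~\ref{L1} and \eqref{fix} give $u_+\ge0$ and $u_+-u_-\le2\alpha\beta M_1/(\Delta_+\Delta_-)$. Hence
\[
-\alpha M_1\le-q/2\le Z_0\le(\alpha\beta M_1-\ell q)/\Delta_- .
\]
Multiply by $\xi_-\ge0$ and use $\xi_-q=V-\beta\eta_-^2+\e\xi_-\eta_-\ge-C\beta\kappa^2(1+\tau)^2$.
\end{proof}

\subsubsection{Coordinates and norm}

Let $f^\sharp$ be the antisymmetric vector whose difference components are $(\gamma\xi_--\beta\eta_-,\xi_-)$. Wherever $V>0$, there is a unique decomposition
\[
w=\theta f+\lambda f^\sharp+\rho,\qquad\lambda=-E/V,\qquad E=\eta_-g_--\xi_-h_-,
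\]
with $\rho$ symmetric. Let $(\rho_g,\rho_h)$ be the sum components of $\rho$, and set
\[
S=\rho_h+\rho_g/\nu_2,\qquad F=\rho_g+\nu_1\rho_h .
\]
A passage preserves $\lambda$. It multiplies the true $S$ by $\sigma=e^{-(\e+\nu_1)t}$ and the true $F$ by $e^{-(\e+\nu_2)t}\le e^{-t}$. For a reduced variation, at any time of an episode with $V,\eta_->0$,
\begin{equation}\label{coord}
\theta=\frac{h_1-\lambda\xi_-}{\eta_-},\qquad\rho_h=\frac{2\kappa h_1+\lambda\xi_-\eta_+}{\eta_-},\qquad\rho_g=g_+-\theta\xi_+ .
\end{equation}

At each exit, using true values, define $\hat S=S/R$, $\Lambda=2(1-\delta)M\lambda$, and
\[
N=\|(\hat S,\Lambda)\|+C_1\frac{|F|}R,\qquad
\|(\hat S,\Lambda)\|=\max\Big\{|\hat S|,\,|\Lambda|,\,\frac{|\hat S-\Lambda|}{1+\delta}\Big\}.
\]
The constants $\delta\le1/100$ and $C_1$ depend only on $b$ and are fixed before $\beta$ is made small. The unit ball of $\|\cdot\|$ is a hexagon with vertices $\pm(1,1)$, $\pm(1,-\delta)$, $\pm(-\delta,1)$. Shrinking $\hat S$ toward zero does not increase this norm. We shall prove
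\begin{equation}\label{goal}
N'\le\big(1-c\sqrt\beta\min(T,1)\big)N .
\end{equation}
Since $N$ is a sum, it suffices to treat the cases $S=\lambda=0$ and $F=0$ separately. Put $\Pi=(1+\tau)^2\varphi$. By \eqref{W2}, $(R_o/R_n)e^{-\e T}\Pi\lesssim1$.

If $S=\lambda=0$, the variation has size $O(e^{-t}|F|)$ at the entry, modulo $f$. We have $e^{-t-T/2}\lesssim\beta\varphi$, because $t+T\gtrsim\beta^{-1/2}$. Equations \eqref{slow}, \eqref{exit}, and \eqref{coord} then give
\[
|S(T)|+\kappa|\lambda(T)|+|F(T)|/\beta\lesssim\Pi|F| .
\]
Hence $N'\le C(1+C_1\beta)|F|/R_o\le N/2$, once $C_1$ is large and $\beta$ is small.

From now on $F=0$ and $N=1$. Let $S=\sigma R_o\hat S$ denote the entry value, and put $U=|S|+\kappa|\lambda|$. Then $U\lesssim R_o+e^{\e T}K_n$. Modulo $f$, the entry data are
\[
h_{1,2}=\tfrac12(\rho_h\pm\lambda\xi_-),\qquad
g_{1,2}=\tfrac12\big(-\nu_1\rho_h\pm\lambda(\gamma\xi_--\beta\eta_-)\big),\qquad\rho_h=S(1+O(\beta)).
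\]
In particular $|w|_*\lesssim\beta(1+T)U$, and \eqref{slow} becomes
\[
w(T)=\varphi\,\frac{S(\kappa+A)+\lambda\xi_-Z}{2\kappa}\,e_s+O(\beta\Pi U).
\]
Thus $\kappa\lambda(T)=O(\Pi U)$, and \eqref{coord} gives
\begin{equation}\label{ST}
S(T)=\varphi\,\frac{S(\kappa+A)+\lambda\xi_-Z}{\kappa+A\varphi}+O(\beta\Pi U),\qquad F(T)=O(\beta\Pi U).
\end{equation}

\subsubsection{Long episodes: $T\ge\beta^{-1/16}$}

By \eqref{ST} and Lemma~\ref{L7},
\[
\hat S'=G_1\hat S+G_2\Lambda+o(\Theta),\qquad F'/R_n=o(\Theta),
\]
where
\[
G_0=\frac{\varphi(\kappa+A)}{\kappa+A\varphi},\qquad G_1=\varrho\sigma e^{-\e T}G_0,\qquad
(1-\delta)G_2=G:=\frac{e^{-\e T}\varphi\,\xi_-Z}{2MR_n(\kappa+A\varphi)} .
\]
Here $0\le1-G_0\le1-\varphi\lesssim\Theta$ and $0\le G_1\le(1-c\Theta)G_0$. We claim that
\begin{equation}\label{G}
G\le1-G_0+o(\Theta),\qquad|G|\lesssim\Theta,\qquad|G|\le\tfrac67+o(1).
\end{equation}

By homogeneity, take $\kappa=1$. By \eqref{E3} and $\eta_1\le1$, up to errors $o(1)(\tau+\sqrt\beta)(1+\tau)$,
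\[
A\le1+v,\qquad v\le\bar v:=\frac{\tau+1-\varphi}{1+\varphi}.
\]
By \eqref{W1}, these errors contribute $o(\Theta)$ below. From $1+\tau\le e^\tau$ and $\bar v\le2\tau$ we get $\varphi\bar v\le\min(1-\varphi,2/e)$.

If $K_n>1$, then $M_1=M$, and \eqref{W3} and \eqref{W1} give
\begin{equation}\label{Gb}
|G|\le\frac{\varphi\bar v}{1+A\varphi}+o(\Theta).
\end{equation}
This implies \eqref{G}, because $1-G_0=(1-\varphi)/(1+A\varphi)$.

If $K_n=1$, then $e^{-\e T}/(MR_n)\le1+o(1)$ by \eqref{E1}. So, for some $\iota\in[0,1]$,
\[
G=\iota\,\frac{\varphi v(1-A)}{1+A\varphi}+o(\Theta).
\]
For $A\le1$ this gives \eqref{Gb} again. For $A>1$ the main term is nonpositive. Its modulus is at most $\bar v^2/(e^\tau+1+\bar v)+o(\Theta)$, which is $O(\Theta)$. This fraction is at most $6/7$, since $0\le\bar v\le1+\tau$ gives
\[
7\bar v^2-6\bar v-6\le7\tau^2+8\tau-5\le11\tau^2\le6e^\tau .
\]
This proves \eqref{G}.

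We now check the vertices of the hexagon. If $G_0\ge1/10$, then
\[
G_1+G_2\le1-c\Theta/10+2\delta(1-G_0)+o(\Theta).
\]
If $G_0<1/10$, then $G_1+G_2<0.98$. In both cases $G_1+G_2>-0.9$. At the other vertices,
\[
|G_1-\delta G_2|\le1-c\Theta+C\delta\Theta,\qquad|G_2-\delta G_1|<0.9 .
\]
The constants $c,C$ so far do not depend on $\delta$. Fixing $\delta$ small gives $|\hat S'|\le1-c\Theta$, with a smaller $c$.

It remains to bound $\Lambda'$. In a long episode, $(1+T)e^{-T/2}/\varphi$ is smaller than every power of $\beta$. So \eqref{slow} gives, at the exit,
\[
E=-(1+o(1))\beta\kappa h_1+O(\beta^2\kappa\Pi U),\qquad V=(1+o(1))\beta\eta_-^2 .
\]
With \eqref{coord}, this yields $\Lambda'=k\hat S'+o(1)$, where $k=(1-\delta)MR_n/\eta_-$ is evaluated with the true exit velocity. By \eqref{E1}, $0<k\le1-\delta+o(1)$. Thus $|\Lambda'|$ and $|\hat S'-\Lambda'|/(1+\delta)$ are both at most $1-\delta/2$. We conclude that $N'\le1-c\Theta$, which implies \eqref{goal}.

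\subsubsection{Short episodes: $T\le\beta^{-1/16}$}

Here we need errors proportional to $\min(T,1)$. Since $t\gtrsim\beta^{-1/2}$, Lemma~\ref{L7} shows that $\hat S_0:=S/R_n$ equals $\hat S$ times a factor in $[0,1-c\Theta]$. Also $U\lesssim K_n\asymp\kappa/M$.

Throughout the episode, \eqref{B} and \eqref{E2} give, for the reduced variation,
\[
\xi_i,\dot\xi_i=O(\beta^{15/16}\kappa),\qquad g_i,\dot g_i=O(\beta^{15/16}U),\qquad
\eta_-\asymp\kappa,\qquad h_1=\frac{S\eta_-}{2\kappa}+o(U).
\]
Hence $V=(1+o(1))\beta\eta_-^2$ and $\dot V=O(\beta^{3/16}V)$. In particular, $V(T)/V(0)=1+o(1)\min(T,1)$.

Define
\[
P=\eta_-g_1-\xi_1h_1+\beta\kappa h_1,\qquad Q=\eta_-g_2-\xi_2h_1,
\]
so that $P-Q=E+\beta\kappa h_1$. Differentiation gives the exact equations
\[
\dot P=-P+\beta\kappa g_1,\qquad\dot Q=-Q-\alpha P+\gamma\beta\kappa h_1+\xi_1g_2-\xi_2g_1 .
\]
At the entry, $P-Q=O(\beta\kappa U)$. Since $\nu_1=(1+o(1))\beta/2$, we also have there
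\[
P+Q=-\nu_1\eta_-\rho_h-\lambda\xi_+\xi_-+\beta\kappa h_1=o(\beta\kappa U).
\]
So $P,Q=O(\beta\kappa U)$ throughout, and the equations reduce to $\dot P=-P$ and $\dot Q=-Q-P$ with forcing $o(\beta\kappa U)$. Solving them gives
\[
(P-Q)(T)=\omega\,(P-Q)(0)+o(\beta\kappa U)\min(T,1),\qquad\omega=(1+T/2)e^{-T}.
\]
Here $1-\omega\asymp\min(T,1)$. Since $h_1(T)-h_1(0)=o(U)\min(T,1)$, division by $V(T)$ yields
\[
\lambda(T)=\omega\lambda+(1-\omega)\Big(\frac S{2\eta_-}+o(U/\kappa)\Big).
\]

The same bounds give $\lambda,\dot\lambda,\theta,\dot\theta=O(U/\kappa)$ during the episode. By \eqref{coord}, $\dot S,\dot F=O(\beta^{15/16}U)$. So $S/R_n$ and $F/R_n$ change by $O(\beta^{7/8}K_n/R_n)\min(T,1)$, which is $(1-\omega)\,o(\Theta)$ by \eqref{W1}. With $k$ as above,
\[
(e^{\e T}\hat S',\Lambda')=\omega\,(\hat S_0,\Lambda)+(1-\omega)\big(\hat S_0+o(\Theta),\ k\hat S_0+o(1)\big).
\]
The first point on the right has norm at most 1, and the second has norm at most $1-c\Theta$. Since $F'/R_n=(1-\omega)\,o(\Theta)$, we obtain $N'\le1-c(1-\omega)\Theta$. This proves \eqref{goal}.

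\subsection{Proof of Theorem \ref{T2}}

The orbit returns arbitrarily close to a point with some $x_i<0$. So infinitely many of its episodes have length bounded below, and \eqref{goal} gives $N\to0$ for weak inhibition as well. In both regimes, \eqref{exit} and \eqref{E1} show that $|f\wedge w|$ at the exits is at most $N$ times a constant depending on the parameters. Every smallness requirement on $\beta$ depended only on $b$. Lemma~\ref{L5} completes the proof. \qed

\section{DISCUSSION}

\subsection{Mathematical Aspects}

For slow adaptation, Theorem~\ref{T2} shows that the four oscillation types of Ref.~\onlinecite{MK} are shapes of a single attracting cycle. In particular, grazing produces neither coexisting rhythms nor chaos in this regime.

Uniqueness also explains the constant period reported there for the type in which neuron 1 never falls silent. While $x_1>0$, the variables $(x_1-\bar x_1,u_1-\bar u_1,x_2,u_2)$ obey a positively homogeneous system whose only input is $m_2$. Lowering $r$ toward $r_{\inf}$ shrinks such a cycle by a homothety and leaves its period unchanged. Under Theorem~\ref{T2}, the shrunken orbit is the global limit cycle.

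The approximation of Ref.~\onlinecite{MK} has the coefficient $\tau_y$ in \eqref{law}, because it neglects the time during which both neurons fire. That time also diverges logarithmically. For $\tau_x=0.05$, $\tau_y=0.6$, $b=2.5$, and $a=2.2$, the exact coefficient is about $0.65$ instead of $0.6$.

\subsection{Biological Interpretations and Limitations}

Under the hypotheses of Theorem~\ref{T2}, and for $a_{\inf}<a<1+b$, the input ratio acts as a reliable switch. Inside $(r_{\inf},r_{\sup})$, almost every initial state leads to the same rhythm. Strictly outside, every initial state leads to stationary activity. The computation \eqref{lyap} also extends unchanged to any number of neurons with symmetric inhibitory weights. All solutions approach the set of fixed points if the smallest eigenvalue of the weight matrix exceeds $-a_{\inf}$.

Theorems~\ref{T1} and \ref{T3} apply to the time constants and adaptation intensity just quoted. We have not computed $\e_0(b)$, and we do not claim that Theorem~\ref{T2} covers those values. Uniqueness throughout $\Omega$ under \eqref{ring} alone remains open, and ringing neurons are outside the scope of our theorems.

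\end{document}
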